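# DUALITY FOR POLYHEDRAL RISK MEASURES WITHOUT COMPLETE RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polyhedral risk measure is the value of a multistage linear program with deterministic coefficients whose right-hand side contains the position to be assessed. Eichhorn and Römisch proved its dual representation on $L_p$, $p<\infty$, under complete recourse and dual feasibility. We show, without either assumption, that the representation holds at every position for which the program is feasible, for every $p\in[1,\infty]$ and every filtration. For dual feasible data we then study when it holds on the whole space. No further condition is needed for $p=\infty$, one finite-dimensional condition suffices for $p=1$, and two suffice for $1<p<\infty$. These conditions are also necessary if every stage after the first reveals a continuous random variable independent of the past. For the original class with rational data they can be decided in polynomial time. For arbitrary polyhedral constraints they are tested on fixed finite scenario trees.

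**Key words.** stochastic programming, polyhedral risk measure, duality gap, complete recourse, induced constraints, coherence

**AMS subject classifications.** 90C15, 90C46, 91G70

## 1. Introduction

A risk measure is convenient for optimization when it can be written as a minimum over auxiliary decisions. It is easiest to interpret when it can be written as a supremum of penalized expected losses. The polyhedral risk measures of Eichhorn and Römisch [5] have the first form by definition. The main theorem of that paper [5, Theorem 3.9] supplies the second on $L_p$, $1\le p<\infty$, provided that the defining program has complete recourse and is dual feasible. Guigues and Römisch [7] carried the result over to a larger class, under hypotheses of the same two kinds.

These hypotheses force the risk measure to be finite on $L_p$. They therefore exclude worst-case and conditional worst-case measures, as well as hard solvency constraints. The space $L_\infty$, on which multiperiod coherence is studied in [1], is not covered by [5, Theorem 3.9] either.

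Duality for stochastic programs in $L_p$-spaces goes back at least to [6, 15]. The most general sufficient conditions known to us for the absence of a duality gap are those of Pennanen and Perkkiö [10, 11, 13]. They allow random convex integrands, optimize over all adapted decisions, and yield primal solutions. Besides a lower bound on the integrand, they require the recession directions of nonpositive cost to form a linear space. Multipliers are obtained under recourse-type conditions in [4, 12]. An exact criterion for a related question, closedness in probability of the cone of attainable claims under transaction costs, is due to Jacka, Berkaoui, and Warren [8].

We consider functionals of the form

$$\rho(z)=\inf\{\mathbb E\langle c,y\rangle:\ y\in L_p\text{ adapted},\ Ay\ge Bz+b\ \text{a.s.}\}\tag{1.1}$$

with deterministic $A,B,b,c$. Our first result is that, as in finite-dimensional linear programming, *feasibility alone rules out a duality gap*. No recourse, linearity, or interiority condition is needed, and bounded multipliers suffice.

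At infeasible positions the analogy breaks down: the dual value can be finite, even for a coherent risk measure. Our second result characterizes the dual feasible data for which this never happens, on filtrations that are rich in the sense of section 2. The answer is finite-dimensional, and it differs in the three cases $p=1$, $1<p<\infty$, and $p=\infty$.

Section 2 states these results for the class of [5]. Section 3 proves them for (1.1), which includes the measures of [7] with right-hand sides affine in $z$. The proofs use induced constraints [16], conditional essential suprema [2], and Fourier–Motzkin elimination, which was applied to semi-infinite duality in [3]. Section 4 gives exact criteria for finiteness and coherence on rich filtrations, treats risk averse linear programs, and shows that the matrices cannot be allowed to be random.

## 2. The dual representation

Let $T\ge2$ and let $\{\emptyset,\Omega\}=\mathcal F_1\subseteq\dots\subseteq\mathcal F_T=\mathcal F$ be a filtration on $(\Omega,\mathcal F,\mathbb P)$. We call it *rich* if for each $t\ge2$ there is an $\mathcal F_t$-measurable $U_t$ that is uniform on $(0,1)$ and independent of $\mathcal F_{t-1}$. Richness is assumed only where stated. For $p\in[1,\infty]$, with conjugate exponent $p'$, put

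$$\mathcal Y_p=\times_{t=1}^TL_p(\mathcal F_t;\mathbb R^{k_t}),\qquad \mathcal Z_p=\times_{t=1}^TL_p(\mathcal F_t;\mathbb R^{m_t}).$$

In this section $m_t=1$. We write $x_{<t}=(x_1,\dots,x_{t-1})$ and $x_{\le t}=(x_1,\dots,x_t)$. A prime on a matrix denotes transposition, $K^*$ is the polar of a cone $K$, and $\sup\emptyset=-\infty$. Relations between random variables hold almost surely.

Let $Y=Y_1\times\dots\times Y_T$, where $Y_1$ is a nonempty polyhedron and $Y_2,\dots,Y_T$ are polyhedral cones. Let $(Wy)_t=\sum_{\tau=0}^{t-1}\langle w_{t,\tau},y_{t-\tau}\rangle$. The functionals of [5, Definition 3.7] are

$$\rho(z)=\inf\{\mathbb E\langle c,y\rangle:\ y\in\mathcal Y_p,\ y\in Y,\ Wy=z\},\qquad z\in\mathcal Z_p.\tag{2.1}$$

With $c_t(\lambda)=c_t+\sum_{s=t}^T\mathbb E[\lambda_s|\mathcal F_t]\,w_{s,s-t}$, the representation in question is

$$\rho(z)=\sup\Big\{\inf_{y_1\in Y_1}\langle c_1(\lambda),y_1\rangle-\mathbb E\langle\lambda,z\rangle:\ \lambda\in\mathcal Z_{p'},\ c_t(\lambda)\in-Y_t^*\ (t\ge2)\Big\}.\tag{2.2}$$

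Let $K$ be the recession cone of $Y$. *Dual feasibility* means that $c+W'\lambda\in-K^*$ for some $\lambda\in\mathbb R^T$. It follows from the condition of that name in [5]. We need three polyhedral cones:

$$N=\{d\in K:Wd=0\},\qquad N_0=\{d\in N:\langle c,d\rangle=0\},\qquad N_1=\{d\in N:d_1=0\}.$$

Elements of $N$ can be added to a decision without changing the position it finances. Those in $N_0$ are free of charge, and those in $N_1$ start after the first stage.

**DEFINITION 2.1.** *A vector $d\in N$ is* reversible *if for every $t=2,\dots,T$ there is an $h\in K$ with*

$$h_{<t}=0,\qquad Wh=-W(0,\dots,0,d_t,\dots,d_T).$$

**THEOREM 2.2.** *Let $\rho$ have the form (2.1), with $p\in[1,\infty]$.*

(a) *Formula (2.2) holds at every $z\in\mathcal Z_p$ with $\rho(z)<\infty$.*

(b) *Under dual feasibility, (2.2) holds at every $z\in\mathcal Z_p$ in each of the following cases:*

- *$p=\infty$;*
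- *$p=1$ and all elements of $N_0$ are reversible;*
- *$1<p<\infty$ and all elements of $N_0\cup N_1$ are reversible.*

(c) *Assume dual feasibility and a rich filtration. In all cases not listed in* (b), *$\rho$ is not lower semicontinuous on $\mathcal Z_p$, and hence is not a supremum of continuous affine functionals.*

*In* (a) *and* (b) *the supremum may be restricted to bounded $\lambda$. For rational data, with the $Y_t$ given by inequalities, the conditions in* (b) *can be decided in polynomial time.*

The proof is given at the end of section 3.

*Remark 2.3.* Under complete recourse, $\langle w_{t,0},Y_t\rangle=\mathbb R$ for all $t$, every $d\in N$ is reversible: solve for $h_t,\dots,h_T$ in turn. If $N_0$ is a linear space, which for dual feasible data is the linearity condition of [10], then every $d\in N_0$ is reversible with $h=-(0,\dots,0,d_t,\dots,d_T)$. Reversibility on $N_0$ is thus a common weakening of both conditions. For $p=\infty$, part (b) implies weak* lower semicontinuity. See [18] for a related result on the Fatou property under adapted law invariance.

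In the next two examples the filtration is rich. All functionals in them are coherent and dual feasible, and none has complete recourse.

*Example 2.4.* Let $T=2$, $y_1=(r,s)\in\mathbb R^2$, and $y_2\ge0$, with constraints $s=z_1$ and $y_2-r=z_2$. Then $N=\{((r,0),r):r\ge0\}$, and only its zero element is reversible.

The cost $r$ gives $\rho(z)=\operatorname{ess\,sup}(-z_2)$. Here $N_0=N_1=\{0\}$, so (2.2) holds everywhere for all $p$. The cost $r-y_2$ gives $\rho(z)=-\mathbb Ez_2$ if $z_2$ is bounded below, and $+\infty$ otherwise. Now $N_0=N$, so (2.2) holds everywhere only for $p=\infty$.

*Example 2.5.* Let $T=3$, $y_1\in\mathbb R$, $y_2=(r,s)\in\mathbb R^2$, and $y_3\ge0$. Take the constraints $y_1=z_1$, $s=z_2$, $y_3-r=z_3$ and the cost $r$. This gives the expected conditional worst case

$$\rho(z)=\inf\{\mathbb Er:\ r\in L_p(\mathcal F_2),\ r\ge-z_3\}.$$

We have $N_0=\{0\}$, while $(0,(1,0),1)\in N_1$ is not reversible. So (2.2) holds everywhere for $p=1$ and $p=\infty$, and for no $p$ in between.

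## 3. General polyhedral constraints

Let $A=(A_1,\dots,A_T)$ and $B=(B_1,\dots,B_T)$ have $n$ rows, with column blocks corresponding to the stages. No triangular structure is required. For $z\in\mathcal Z_p$ define

$$\rho(z)=\inf\{\mathbb E\langle c,y\rangle:\ y\in\mathcal Y_p,\ Ay\ge Bz+b\},\tag{3.1}$$

$$\delta(z)=\sup_{u\in\mathcal U}\mathbb E\langle u,Bz+b\rangle,\qquad \mathcal U=\{u\in L_\infty(\mathcal F;\mathbb R^n_+):\ \mathbb E[A_t'u|\mathcal F_t]=c_t\ \ \forall t\}.$$

Clearly $\rho$ is convex and $\delta\le\rho$. We assume throughout that $A\bar y\ge B\bar z+b$ for some deterministic pair $(\bar y,\bar z)$. Otherwise, taking expectations shows that $\rho\equiv+\infty$.

Dual feasibility now means that $V=\{u\in\mathbb R^n_+:A'u=c\}$ is nonempty. Put $N=\{d:Ad\ge0\}$ and define $N_0,N_1\subseteq N$ as before. For $\kappa\in\{0,1\}$ let

$$I_\kappa=\{i:\ (Ad)_i=0\text{ for all }d\in N_\kappa\}.$$

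By adding suitable elements of $N_\kappa$ we obtain a vector

$$d^\kappa\in N_\kappa\quad\text{with}\quad(Ad^\kappa)_i\ge1\text{ for all }i\notin I_\kappa.\tag{3.2}$$

For a vector $v$, we write $v_I$ for the subvector with indices in $I$.

Let $\Theta_t=\prod_{s=t}^{T-1}\{0,\dots,k_s\}$, so that $\Theta_T$ is a single point. A *$t$-tree* is a family $(x(\theta))_{\theta\in\Theta_t}$ of deterministic paths such that $x_s(\theta)$ depends only on $\theta_t,\dots,\theta_{s-1}$. In particular, $x_{\le t}$ is common to all paths. We call $x_{<t}$ the *past* of the tree. Inequalities for trees are required on every path.

**DEFINITION 3.1.** *Condition $(R_\kappa)$ holds if, for every $t\ge2$ and every $t$-tree $(\eta,\zeta)$ with zero past and $(A\eta-B\zeta)_{I_\kappa}\ge0$, there is a $t$-tree $\hat\eta$ with zero past and $A\hat\eta\ge B\zeta$.*

This condition consists of $T-1$ inclusions between finite-dimensional polyhedral cones. It does not involve the probability space.

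**THEOREM 3.2.** *Let $\rho$ have the form (3.1), with $p\in[1,\infty]$.*

(a) *If $\rho(z)<\infty$, then $\rho(z)=\delta(z)$.*

(b) *Under dual feasibility, $\rho=\delta$ on $\mathcal Z_p$ if $p=\infty$, if $p=1$ and $(R_0)$ holds, or if $1<p<\infty$ and both $(R_0)$ and $(R_1)$ hold.*

(c) *Under dual feasibility and on a rich filtration, $\rho$ fails to be lower semicontinuous on $\mathcal Z_p$ in all other cases.*

We use standard facts on linear programming from [17]. From convex analysis [14] we use that the biconjugate of a convex function equals its lower semicontinuous hull if that hull is finite somewhere, or if the function has a continuous affine minorant.

### 3.1. Feasible positions

The first lemma shows that nearly feasible decisions can be repaired without anticipation.

**LEMMA 3.3.** *Let $h\in L_p(\mathcal F;\mathbb R^n)$.*

(i) *Suppose that $Ay\ge h$ has a solution in $\mathcal Y_p$. If $y^\nu\in\mathcal Y_1$ and $\|(h-Ay^\nu)^+\|_1\to0$, then there are solutions $\hat y^\nu\in\mathcal Y_p$ with $\|\hat y^\nu-y^\nu\|_1\to0$.*

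(ii) *If $p=\infty$ and $Ay\ge h$ has a solution in $\mathcal Y_1$, then it has one in $\mathcal Y_\infty$.*

*Proof.* We use induction on the number of scalar variables, for all systems at once. With no variables there is nothing to prove. Let the last variable belong to stage $t$, so that every decision vector is $\mathcal F_t$-measurable.

Let $g_i$ be the smallest $\mathcal F_t$-measurable majorant of $h_i$, that is, the essential infimum of all such majorants. The systems $Ay\ge h$ and $Ay\ge g$ have the same adapted solutions. In case (i), $g\in L_p$ because $h\le g\le Ay$ for a solution $y\in\mathcal Y_p$. In case (ii), $|g_i|\le\|h_i\|_\infty$.

We claim that in case (i)

$$\|(g-Ay^\nu)^+\|_1\to0.\tag{3.3}$$

Fix $i$ and $\varepsilon>0$. The variable $\pi=\mathbb P(h_i>g_i-\varepsilon\,|\,\mathcal F_t)$ is almost surely positive, since otherwise $g_i$ could be lowered by $\varepsilon$ on $\{\pi=0\}$. The events $D^\nu=\{g_i-(Ay^\nu)_i>2\varepsilon\}$ belong to $\mathcal F_t$, so

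$$\varepsilon\,\mathbb E[\pi1_{D^\nu}]\le\mathbb E(h-Ay^\nu)_i^+\to0.$$

Hence $\mathbb P(D^\nu)\to0$, and $(g-Ay^\nu)^+\to0$ in probability. This sequence is bounded by $(g-h)+(h-Ay^\nu)^+$ and is therefore uniformly integrable. This proves (3.3).

Write $y=(x,s)$ with $s$ scalar. After positive rescaling, $Ay\ge g$ consists of rows without $s$, lower bounds $s\ge\alpha_i(x)$, and upper bounds $s\le\beta_j(x)$. Each bound is a deterministic linear function of $x$ plus an element of $L_p(\mathcal F_t)$. Form the reduced system from the rows without $s$ and all inequalities $\alpha_i(x)\le\beta_j(x)$. It is solved by the $x$-part of any solution of the original system.

In case (i), (3.3) shows that the violation of the reduced system by $x^\nu$ tends to zero in $L_1$. Induction gives adapted $L_p$-solutions $\hat x^\nu$ with $\|\hat x^\nu-x^\nu\|_1\to0$. Choose $\tilde s^\nu\in L_\infty(\mathcal F_t)$ with $\|\tilde s^\nu-s^\nu\|_1\to0$. Let $\hat s^\nu$ be its projection onto the nonempty, possibly unbounded, interval $[\max_i\alpha_i(\hat x^\nu),\min_j\beta_j(\hat x^\nu)]$. Then $(\hat x^\nu,\hat s^\nu)\in\mathcal Y_p$ is a solution, and

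$$|\hat s^\nu-\tilde s^\nu|\le\sum_i(\alpha_i(\hat x^\nu)-\tilde s^\nu)^++\sum_j(\tilde s^\nu-\beta_j(\hat x^\nu))^+.$$

The right side tends to zero in $L_1$ by (3.3).

In case (ii), take a bounded adapted solution of the reduced system and project $0$ onto the corresponding interval. ∎

**PROPOSITION 3.4.** *Let $F:\mathcal Y_1\to\mathbb R$ be convex and Lipschitz, and let $h\in L_p(\mathcal F;\mathbb R^n)$. If $Ay\ge h$ has a solution in $\mathcal Y_p$, then*

$$\inf\{F(y):y\in\mathcal Y_p,\ Ay\ge h\}=\sup_{0\le u\in L_\infty}\ \inf_{y\in\mathcal Y_1}\{F(y)+\mathbb E\langle u,h-Ay\rangle\}.$$

*Proof.* Consider the convex function

$$\varphi(g)=\inf\{F(y):y\in\mathcal Y_1,\ Ay\ge g\},\qquad g\in L_1(\mathcal F;\mathbb R^n).\tag{3.4}$$

Its conjugate is $\sup_y\{\mathbb E\langle u,Ay\rangle-F(y)\}$ for $u\ge0$ and $+\infty$ otherwise. So the right side of the assertion is $\varphi^{**}(h)$.

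The left side $v$ satisfies $\infty>v\ge\varphi(h)\ge\varphi^{**}(h)$, and we may assume that $v$ is finite. If $g^\nu\to h$ in $L_1$ and $Ay^\nu\ge g^\nu$ with $y^\nu\in\mathcal Y_1$, Lemma 3.3(i) gives

$$F(y^\nu)\ge F(\hat y^\nu)-o(1)\ge v-o(1).$$

Thus the lower semicontinuous hull of $\varphi$ has the finite value $v$ at $h$, and $\varphi^{**}(h)=v$. ∎

*Proof of Theorem 3.2(a).* Take $F(y)=\mathbb E\langle c,y\rangle$ and $h=Bz+b$. The inner infimum in Proposition 3.4 is $\mathbb E\langle u,h\rangle$ if $u\in\mathcal U$ and $-\infty$ otherwise. ∎

### 3.2. Sufficiency of the tree conditions

For part (b) we must show that a finite dual value implies feasibility. We begin with two facts of linear algebra. The first is a form of strict complementarity. The second is a deterministic version of the removal of lineality directions in [10].

**LEMMA 3.5.**

(i) *Under dual feasibility, all elements of $V$ vanish outside $I_0$, and some $u^0\in V$ has support $I_0$. There is also a $u^1\ge0$ with support $I_1$ and $A_t'u^1=0$ for $t\ge2$.*

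(ii) *For every set $I$ of rows there are a lower triangular matrix $\Pi_I$ and a constant $C$ such that $(A\Pi_Iy)_I=(Ay)_I$ and $|\Pi_Iy|\le C|(Ay)_I|$ for all $y$.*

*Proof.* (i) For $u\in V$ we have $\langle u,Ad^0\rangle=\langle c,d^0\rangle=0$, so $u$ vanishes outside $I_0$. By dual feasibility, $N_0=\{d:Ad\ge0,\ \langle c,d\rangle\le0\}$. For $i\in I_0$, Farkas' lemma therefore gives $v\ge0$ and $\mu\ge0$ with $A'(v+e_i)=\mu c$, where $e_i$ is the $i$th unit vector. Then $(u+v+e_i)/(1+\mu)$ lies in $V$ and has a positive $i$th entry. Averaging over $i\in I_0$ gives $u^0$. If $I_0=\emptyset$, take $u^0=u$.

Similarly, for $i\in I_1$ there is a $v\ge0$ with $A_t'(v+e_i)=0$ for all $t\ge2$. Let $u^1$ be the sum of these vectors $v+e_i$. Since $\langle u^1,Ad^1\rangle=0$, its support is exactly $I_1$.

(ii) Choose a basis $v^1,\dots,v^r$ of $\{y:(Ay)_I=0\}$ in reduced echelon form. Thus the first nonzero entry of $v^l$ is a $1$ at some position $j_l$, where the other basis vectors vanish. Put $\Pi_Iy=y-\sum_l\langle e_{j_l},y\rangle v^l$. This map is lower triangular and preserves $(Ay)_I$. It annihilates every $v^l$, so it factors through $y\mapsto(Ay)_I$. ∎

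The next lemma passes from the finite trees to an arbitrary filtration.

**LEMMA 3.6.** *Assume $(R_\kappa)$ and let $z\in\mathcal Z_p$. If $(Ay-Bz-b)_{I_\kappa}\ge0$ for some $y\in\mathcal Y_p$, then $A\hat y\ge Bz+b$ for some $\hat y\in\mathcal Y_p$.*

*Proof. Step 1: elimination.* Put $A^{(T)}=A$. Suppose that $A^{(t)}$, acting on $y_{\le t}$, has been defined, and let $A^{(t)}_t$ be its last column block. Let the rows of $\Gamma^{(t)}$ be generators of the extreme rays of $\{\gamma\ge0:\gamma'A^{(t)}_t=0\}$. Define $A^{(t-1)}$ by

$$A^{(t-1)}y_{<t}=\Gamma^{(t)}A^{(t)}y_{\le t}.$$

For $t=1$ both sides are zero. Matrices without rows are allowed. Farkas' lemma gives, for all $y_{<t}$ and $g$,

$$\exists\,y_t:\ A^{(t)}y_{\le t}\ge g\quad\Longleftrightarrow\quad A^{(t-1)}y_{<t}\ge\Gamma^{(t)}g.\tag{3.5}$$

The cone above is cut out of an orthant by $k_t$ equations, so each row of $\Gamma^{(t)}$ has at most $k_t+1$ nonzero entries.

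To row $i$ of $\Gamma^{(t)}$ we attach weights $\gamma^{t,i}:\Theta_t\to\mathbb R^n_+$. For $t=T$ take the row itself. For $t<T$, let $j_0,\dots,j_r$, $r\le k_t$, be the positions of its nonzero entries. These index rows of $\Gamma^{(t+1)}$. For $\theta\in\Theta_{t+1}$ set

$$\gamma^{t,i}(l,\theta)=\Gamma^{(t)}_{ij_l}\,\gamma^{t+1,j_l}(\theta)\quad(l\le r),\qquad\gamma^{t,i}(l,\theta)=0\quad(l>r).$$

The $l$th branch $y(l,\cdot)$ of a $t$-tree is a $(t+1)$-tree with past $y_{\le t}$. Backward induction therefore shows that every $t$-tree $y$ satisfies

$$\sum_{\theta\in\Theta_t}\langle\gamma^{t,i}(\theta),Ay(\theta)\rangle=(A^{(t-1)}y_{<t})_i.\tag{3.6}$$

*Step 2: induced right-hand sides.* Let $P$ be the polyhedron of paths $x=(y,z)$ with $(Ay-Bz-b)_{I_\kappa}\ge0$, where $x_t=(y_t,z_t)$. For $x\in P$ put $g^T(x)=Bz+b$. For $t=1,\dots,T$ put

$$g_i^{t-1}(x_{<t})=\sup\Big\{\sum_{\theta\in\Theta_t}\langle\gamma^{t,i}(\theta),B\tilde z(\theta)+b\rangle:\ (\tilde y,\tilde z)\text{ is a $t$-tree in $P$ with past }x_{<t}\Big\}.$$

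This finite-dimensional linear program is feasible, since the constant tree $x$ is admissible.

Let $t=1$. For any admissible tree, (3.2) gives $A(\tilde y+\sigma d^\kappa)\ge B\tilde z+b$ for large $\sigma$. By (3.6) the objective is nonpositive, so $g^0\le0$.

Let $t\ge2$. The recession directions of the feasible set are exactly the trees $(\eta,\zeta)$ in Definition 3.1. By $(R_\kappa)$ and (3.6),

$$\sum_\theta\langle\gamma^{t,i}(\theta),B\zeta(\theta)\rangle\le\sum_\theta\langle\gamma^{t,i}(\theta),A\hat\eta(\theta)\rangle=0.$$

Hence the supremum is finite and attained. By linear programming duality it is, for $x\in P$, a minimum of finitely many affine functions of $x_{<t}$.

Moreover,

$$g^{t-1}(x_{<t})\ge\Gamma^{(t)}g^t(x_{\le t})\qquad(x\in P,\ t=1,\dots,T).\tag{3.7}$$

For $t=T$ use the tree $x$. For $t<T$ and row $i$, use the tree whose $l$th branch is optimal for $g^t_{j_l}(x_{\le t})$ when $l\le r$, and is the constant tree $x$ when $l>r$.

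*Step 3: construction.* Now let $x=(y,z)$ be the process in the statement and put $G^t=g^t(x_{\le t})$. By Step 2, $G^t\in L_p(\mathcal F_t)$. We construct $\hat y_1,\dots,\hat y_T$ in turn so that $A^{(t)}\hat y_{\le t}\ge G^t$. For $t=0$ this reads $0\ge g^0$, which holds. If it holds for $t-1$, then (3.7) and (3.5) show that the system for $\hat y_t$ is almost surely solvable. Take its solution of least Euclidean norm.

The least-norm solution of a solvable system $Mv\ge g$ is obtained by applying the pseudoinverse of its active rows to the corresponding entries of $g$. It is thus the shortest feasible vector among finitely many linear functions of $g$. So it is Borel in $g$ and bounded by $C|g|$. Consequently $\hat y_t\in L_p(\mathcal F_t)$. For $t=T$ we obtain $A\hat y\ge Bz+b$. ∎

*Proof of Theorem 3.2(b).* By (a), it suffices to show that $\delta(z)<\infty$ implies $\rho(z)<\infty$. Put $h=Bz+b$ and take $\varphi$ from (3.4) with $F=\mathbb E\langle c,\cdot\rangle$. Since $\varphi\ge\mathbb E\langle u^0,\cdot\rangle$, its lower semicontinuous hull at $h$ equals $\varphi^{**}(h)=\delta(z)$. Hence there are $h^\nu\to h$ in $L_1$ and $y^\nu\in\mathcal Y_1$ with $Ay^\nu\ge h^\nu$ and $\sup_\nu\mathbb E\langle c,y^\nu\rangle<\infty$.

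The numbers

$$\mathbb E\langle u^0,Ay^\nu-h^\nu\rangle=\mathbb E\langle c,y^\nu\rangle-\mathbb E\langle u^0,h^\nu\rangle$$

are bounded above. As $u^0$ is positive on $I_0$, the sequence $(Ay^\nu)_{I_0}$ is bounded in $L_1$. By Lemma 3.5(ii), $\Pi_{I_0}y^\nu$ is bounded in $\mathcal Y_1$.

Komlós' theorem [9] states that an $L_1$-bounded sequence has a subsequence such that the Cesàro means of it, and of all its further subsequences, converge almost surely to one integrable limit. Apply it coordinatewise to $\Pi_{I_0}y^\nu$. The corresponding means of $h^\nu$ converge to $h$ in $L_1$, so the limit satisfies

$$y\in\mathcal Y_1,\qquad(Ay-h)_{I_0}\ge0.$$

If $p=\infty$, Lemma 3.3(ii), applied to the rows in $I_0$, allows us to take $y$ bounded. Then $y+\sigma d^0$ is feasible for large $\sigma$.

If $p<\infty$, Lemma 3.6 with $\kappa=0$ and exponent $1$ gives $\hat y\in\mathcal Y_1$ with $A\hat y\ge h$. This settles $p=1$.

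Finally let $1<p<\infty$. Since $\hat y_1$ is deterministic,

$$\langle u^1,A\hat y-h\rangle=\langle A_1'u^1,\hat y_1\rangle-\langle u^1,h\rangle\in L_p.$$

The left side is a sum of nonnegative terms, and $u^1$ is positive on $I_1$. Therefore $(A\hat y)_{I_1}\in L_p$. So $\Pi_{I_1}\hat y$ lies in $\mathcal Y_p$ and satisfies the rows in $I_1$. Lemma 3.6 with $\kappa=1$ yields $\rho(z)<\infty$. ∎

### 3.3. Necessity of the tree conditions

Let the filtration be rich and fix $t\ge2$. Define a random element $\vartheta$ of $\Theta_t$ by $\vartheta_s=\lfloor(k_s+1)U_{s+1}\rfloor$. For $s\ge t$, the coordinates $\vartheta_t,\dots,\vartheta_{s-1}$ are $\mathcal F_s$-measurable, and the remaining ones are jointly uniform and independent of $\mathcal F_s$. If $x$ is a $t$-tree with zero past and $R$ is $\mathcal F_t$-measurable, then $Rx(\vartheta)$ is adapted.

**LEMMA 3.7.** *Let $\zeta$ be a $t$-tree with zero past such that no $t$-tree $\hat\eta$ with zero past satisfies $A\hat\eta\ge B\zeta$. Let $0\le R\in L_p(\mathcal F_t)$ and $z=\bar z+R\zeta(\vartheta)$. If $\rho(z)<\infty$, then $R$ has a majorant in $L_p(\mathcal F_{t-1})$.*

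*Proof.* Farkas' lemma gives $\gamma:\Theta_t\to\mathbb R_+^n$ such that $\sum_\theta\langle\gamma(\theta),B\zeta(\theta)\rangle=1$ and $\sum_\theta\langle\gamma(\theta),A\hat\eta(\theta)\rangle=0$ for all $t$-trees $\hat\eta$ with zero past. The latter property says that, for $s\ge t$, the sum of $A_s'\gamma(\theta)$ over $\theta_s,\dots,\theta_{T-1}$ vanishes for each value of the earlier coordinates.

Put $u=|\Theta_t|\gamma(\vartheta)$ and $\bar\gamma=\sum_\theta\gamma(\theta)$. Then

$$\mathbb E[A_s'u|\mathcal F_s]=0\ \ (s\ge t),\qquad\mathbb E[u|\mathcal F_t]=\bar\gamma,\qquad\mathbb E[\langle u,B\zeta(\vartheta)\rangle|\mathcal F_t]=1.$$

Let $y\in\mathcal Y_p$ be feasible for $z$. Conditioning $\langle u,Ay-Bz-b\rangle\ge0$ on $\mathcal F_t$ gives

$$R\le\sum_{s<t}\langle A_s'\bar\gamma,y_s\rangle-\langle\bar\gamma,B\bar z+b\rangle.$$

The right side lies in $L_p(\mathcal F_{t-1})$. ∎

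*Proof of Theorem 3.2(c).* Suppose that $(R_\kappa)$ fails for a $t$-tree $(\eta,\zeta)$. By (3.2) there is a $\sigma>0$ with $A(\eta+\sigma d^\kappa)\ge B\zeta$. Since $Ad^\kappa\ge0$,

$$A(\bar y+r\eta+\sigma md^\kappa)\ge B(\bar z+r\zeta)+b\qquad\text{whenever }0\le r\le m.\tag{3.8}$$

For a variable $0\le R\in L_p(\mathcal F_t)$ chosen below, put

$$z=\bar z+R\zeta(\vartheta),\qquad z^\nu=\bar z+(R\wedge\nu)\zeta(\vartheta).$$

Then $z^\nu\to z$ in $\mathcal Z_p$, because $p<\infty$. We show that $\rho(z)=\infty$ while $\sup_\nu\rho(z^\nu)<\infty$.

*Case $\kappa=0$, $1\le p<\infty$.* Take $R=-\log U_t$. This variable is unbounded and independent of $\mathcal F_{t-1}$, so it has no finite $\mathcal F_{t-1}$-measurable majorant. Lemma 3.7 gives $\rho(z)=\infty$. By (3.8), the decision $\bar y+(R\wedge\nu)\eta(\vartheta)+\sigma\nu d^0$ is feasible for $z^\nu$. Since $\langle c,d^0\rangle=0$, its cost is at most $\langle c,\bar y\rangle+C\,\mathbb ER$.

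*Case $\kappa=1$, $1<p<\infty$.* Here $t\ge3$, since for $t=2$ the tree $\eta+\sigma d^1$ would have zero past. Take

$$M=U_2^{-1/p},\qquad R=M\,1_{\{U_t\le U_2\}}.$$

Then $M\in L_1\setminus L_p$ and $\mathbb ER^p=1$. Because $\mathbb P(U_t\le U_2|\mathcal F_{t-1})=U_2>0$, every $\mathcal F_{t-1}$-measurable majorant of $R$ dominates $M$. Lemma 3.7 gives $\rho(z)=\infty$.

The decision $\bar y+(R\wedge\nu)\eta(\vartheta)+\sigma(M\wedge\nu)d^1$ is bounded, and it is adapted because the first block of $d^1$ vanishes. It is feasible for $z^\nu$ by (3.8), and its cost is at most $\langle c,\bar y\rangle+C\,\mathbb EM$. ∎

*Example 3.8.* The trees in Definition 3.1 cannot be replaced by single paths. Let $T=3$ and $c=0$, with scalar decisions $y_1,y_2$ and constraints $|z_3|\le z_2$ and $|y_2-z_3|\le y_1$. Then $I_0$ consists of the two rows of the first constraint. Every single path passes the test: for $t=3$ we must have $\zeta=0$, and for $t=2$ we can take $\hat\eta_2=\zeta_3$. The $2$-tree with $\zeta_2=1$ and $\zeta_3=\pm1$ fails it.

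For the class (2.1), single paths do suffice, as we now show.

*Proof of Theorem 2.2.* Write $Y_t=\{y_t:H_ty_t\ge q_t\}$ with $q_t=0$ for $t\ge2$. Then (2.1) is (3.1) with the rows $Wy\ge z$, $-Wy\ge-z$, and $H_ty_t\ge q_t$. The two definitions of $N$ agree, and so do those of dual feasibility, by Farkas' lemma.

For $u=(u^+,u^-,v)\in\mathcal U$, partitioned like the rows, put $\lambda_t=\mathbb E[u_t^--u_t^+|\mathcal F_t]$. Then $c_t(\lambda)=H_t'\mathbb E[v_t|\mathcal F_t]$. So $\lambda$ is bounded and admissible in (2.2), with objective at least

$$\langle\mathbb Ev_1,q_1\rangle-\mathbb E\langle\lambda,z\rangle=\mathbb E\langle u,Bz+b\rangle.$$

On the other hand, for feasible $y$ and admissible $\lambda$,

$$\mathbb E\langle c,y\rangle=\sum_t\mathbb E\langle c_t(\lambda),y_t\rangle-\mathbb E\langle\lambda,z\rangle,$$

which is at least the objective in (2.2). Thus the supremum in (2.2), over all or over bounded $\lambda$, lies between $\delta(z)$ and $\rho(z)$.

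It remains to identify $(R_\kappa)$ with reversibility on $N_\kappa$. Note that $I_\kappa$ contains all rows coming from $Wy=z$.

Assume $(R_\kappa)$, and let $d\in N_\kappa$ and $t\ge2$. Put $\eta=-(0,\dots,0,d_t,\dots,d_T)$ and $\zeta=W\eta$. This constant tree has zero past, because $W$ is block lower triangular. Each row of an $H_s$ that belongs to $I_\kappa$ involves one stage only and vanishes at $d$, so it vanishes at $\eta$. Hence $(R_\kappa)$ applies. Any path of $\hat\eta$ is a vector $h$ as in Definition 2.1.

Conversely, assume only that $d=d^\kappa$ is reversible. Given $t\ge2$ and the corresponding $h$, put $f=h+(0,\dots,0,d_t,\dots,d_T)$. Then $f_{<t}=0$, $Wf=0$, and $H_sf_s\ge H_sd_s$ for $s\ge t$. For any tree $(\eta,\zeta)$ in Definition 3.1, (3.2) shows that $\hat\eta=\eta+\sigma f$ works for large $\sigma$.

Parts (a)–(c) now follow from Theorem 3.2. Finally, $I_\kappa$ and $d^\kappa$ are found by one linear program per row, and reversibility of $d^\kappa$ is decided by $T-1$ linear feasibility problems. ∎

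## 4. Consequences for risk measures and stochastic programs

### 4.1. Finiteness and coherence

Besides the representation, [5, Theorem 3.9] asserts finiteness and continuity. On a rich filtration, finiteness is exactly what complete recourse is needed for.

**PROPOSITION 4.1.** *Let $\rho$ have the form (3.1) with $p<\infty$. Suppose that dual feasibility holds and that*

$$\text{for all $t$ and all vectors $\zeta$ with $\zeta_{<t}=0$ there is an $\eta$ with $\eta_{<t}=0$ and $A\eta\ge B\zeta$.}\tag{4.1}$$

*Then $\rho$ is finite and Lipschitz for the $L_1$-norm. On a rich filtration both hypotheses are necessary for $\rho$ to be finite on $\mathcal Z_p$. For the class (2.1), condition (4.1) is complete recourse.*

*Proof.* For each signed unit vector $\pm e_j$ of stage $t$, choose $\eta^{j,\pm}$ by (4.1). Let $\zeta\in\mathcal Z_p$ have scalar coordinates $\zeta^j$. Adding $\sum_j\big((\zeta^j)^+\eta^{j,+}+(\zeta^j)^-\eta^{j,-}\big)$ to a feasible decision for $z$ gives one for $z+\zeta$. Hence $\rho(z+\zeta)\le\rho(z)+C\|\zeta\|_1$. Since $\rho(\bar z)$ is finite by dual feasibility, the first claim follows.

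Conversely, let $\rho$ be finite. By Theorem 3.2(a) there is a $u\in\mathcal U$, and then $\mathbb Eu\in V$. For $t\ge2$, (4.1) follows from Lemma 3.7 with a constant tree and $R=-\log U_t$. For $t=1$, taking expectations shows that $Ay\ge B(\bar z+\sigma\zeta)+b$ has a deterministic solution for every $\sigma>0$. Farkas' lemma then shows that $A\eta\ge B\zeta$ is solvable.

For (2.1), triangularity of $W$ reduces (4.1) to $\langle w_{t,0},K_t\rangle=\mathbb R$ for all $t$, where $K_t$ is the recession cone of $Y_t$. This is complete recourse, because $Y_t$ is the sum of $K_t$ and a polytope. ∎

Let $m_t=1$. Recall that $\rho$ is *monotone* if $z\le\tilde z$ implies $\rho(z)\ge\rho(\tilde z)$, and *translation invariant* if $\rho(z+(r,\dots,r))=\rho(z)-r$ for all $r\in\mathbb R$. It is *coherent* if it has both properties and is convex and positively homogeneous. The sufficient condition for coherence in [5, Corollary 3.10] is an inclusion between sets of processes. It can be replaced by an exact test on the polyhedra

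$$V_t=\{v\in\mathbb R^n_+:\ v_i=0\ (i\notin I_0),\ A_s'v=c_s\ (s\ge t)\}.$$

Under dual feasibility, $V_1=V$.

**COROLLARY 4.2.** *Let $\rho$ have the form (3.1) with $m_t=1$. Assume a rich filtration, dual feasibility, and one of the cases of Theorem 3.2(b). Then:*

(i) *$\rho$ is monotone if and only if $B_t'v\le0$ for all $t$ and all $v\in V_t$;*

(ii) *$\rho$ is translation invariant if and only if $\sum_tB_t'v=-1$ for all $v\in V$.*

*If $b=0$, these two conditions together characterize coherence. Both can be checked by linear programming.*

*Proof.* Let $u\in\mathcal U$. Then $\mathbb Eu\in V$, so $u$ vanishes outside $I_0$, and $\mathbb E[u|\mathcal F_t]\in V_t$. Since $\rho=\delta$ and

$$\mathbb E\langle u,B\zeta\rangle=\sum_t\mathbb E\big[\zeta_t\,B_t'\mathbb E[u|\mathcal F_t]\big]\qquad(\zeta\in\mathcal Z_p),$$

both conditions are sufficient.

For necessity we use the inequality

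$$\sigma\,\mathbb E\langle u,B\zeta\rangle+\mathbb E\langle u,B\bar z+b\rangle\le\rho(\bar z+\sigma\zeta)\qquad(u\in\mathcal U,\ \sigma\in\mathbb R).$$

Taking $u=v\in V$, $\zeta=(1,\dots,1)$, and $\sigma\to\pm\infty$ proves (ii).

If $\rho$ is monotone, letting $\sigma\to\infty$ shows that $\mathbb E\langle u,B\zeta\rangle\le0$ for all $u\in\mathcal U$ and $\zeta\ge0$. For $t=1$ take $u=v$ and $\zeta=e_1$. For $t\ge2$ and $v\in V_t$, choose $\varepsilon>0$ with $\tilde v=u^0-\varepsilon(v-u^0)\ge0$. This is possible because $u^0$ has support $I_0$.

Let $D=\{U_t\le\varepsilon/(1+\varepsilon)\}$ and $u=1_Dv+1_{\Omega\setminus D}\tilde v$. Then $u$ takes values in $V_t$ and $\mathbb E[u|\mathcal F_{t-1}]=u^0$, so $u\in\mathcal U$. The choice $\zeta=1_De_t$ gives $B_t'v\le0$.

If $b=0$, then $\rho=\delta$ is a supremum of linear functionals and hence is convex and positively homogeneous. ∎

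### 4.2. Lagrangian relaxation

Let $x$ range over the adapted $L_p$-decisions of a linear multistage program with constraints $Mx\ge h$. Let $Lx$ be its value process, with $L$ block lower triangular. Denote the column blocks of $M$ and $L$ by $M_t$ and $L_t$.

**COROLLARY 4.3.** *Let $M$ and $L$ be deterministic, let $h\in L_p$ with $p\in[1,\infty]$, and let $\rho$ have the form (3.1). If some adapted $x\in L_p$ satisfies $Mx\ge h$ and $\rho(Lx)<\infty$, then*

$$\inf_{Mx\ge h}\rho(Lx)=\sup\big\{\mathbb E[\langle u,b\rangle+\langle v,h\rangle]:\ u\in\mathcal U,\ 0\le v\in L_\infty,\ \mathbb E[M_t'v-L_t'B'u\,|\,\mathcal F_t]=0\ \ \forall t\big\}.$$

*Proof.* As in [5, Proposition 4.1], minimize $\mathbb E\langle c,y\rangle$ jointly over $(x,y)$, subject to $Ay-BLx\ge b$ and $Mx\ge h$. Apply Proposition 3.4 to this system. The inner infimum is finite exactly under the stated constraints on $(u,v)$, and then it equals the stated objective. ∎

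*Example 4.4.* A single random coefficient with values in $\{0,1\}$ can destroy Proposition 3.4. On a rich filtration with $T=3$, put $\pi=\exp(-1/U_2)$ and $D=\{U_3\le\pi\}$. Minimize $\mathbb Ey_2$ over $y_2\in L_p(\mathcal F_2)$ subject to $1_Dy_2\ge0$. Since $\mathbb P(D|\mathcal F_2)=\pi>0$, the optimal value is $0$.

A multiplier $u\ge0$ gives a finite lower bound only if $\mathbb E[1_Du|\mathcal F_2]=1$. The conditional Hölder inequality then yields $\mathbb Eu^q\ge\mathbb E\pi^{1-q}=\infty$ for every $q>1$. So for $p<\infty$ the dual value over $L_{p'}$ is $-\infty$.

## 5. Conclusions

For polyhedral functionals with deterministic coefficients, the dual formula holds wherever the defining program is feasible. For dual feasible data on a rich filtration, its validity on the whole space is characterized by no condition for $p=\infty$, by $(R_0)$ for $p=1$, and by $(R_0)$ and $(R_1)$ for $1<p<\infty$. In that setting, for the original class and $p<\infty$, complete recourse characterizes finiteness.

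We have made no claim about attainment of the primal or dual optimum. For general constraints the test trees may grow exponentially with $T$, and the polynomial bound for the representation criterion is proved only for the class (2.1).
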